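\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Breakdown Points of Principal Subspaces near the BBP Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations an adversary must replace before no method can recover a principal subspace. We work in the Gaussian spiked model with $p/n\to\gamma$, where clean data permit recovery of the spikes above the Baik--Ben Arous--P\'ech\'e (BBP) threshold $1+\sqrt\gamma$. Let $G_k$ be the total distance from the $k$ weakest outlying sample eigenvalues to the edge of the noise spectrum. We prove that, as $G_k\to0$, the optimal fraction of replaced observations at which $k$ principal angles become right angles has order $G_k/\log(1/G_k)$. This covers both weak and strong breakdown. In particular, replacing a fraction $\epsilon$ of the sample raises the recovery threshold by order $\sqrt{\epsilon\log(1/\epsilon)}$, far more than the familiar error rate $\sqrt{p/n}+\epsilon$ suggests. The impossibility result holds for all estimators, uses no computational hypothesis, and needs only deletions. The matching rate is attained in polynomial time by winsorizing principal component scores.
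\end{abstract}

\section{INTRODUCTION}

The breakdown point of a statistic is the smallest fraction of a sample that must be replaced to make the statistic useless \citep{DH83}. For Principal Component Analysis (PCA), the natural failure is orthogonality. Whether breakdown in this sense obeys a bound valid for all estimators was discussed by \citet{Tyler05} and \citet{DG05}, who noted that arbitrarily little contamination suffices when eigenvalues coincide. \citet{HKJ25} distinguish \emph{weak breakdown}, where one principal angle reaches $\pi/2$, from \emph{strong breakdown}, where all of them do. They bound both breakdown points from below for Winsorized PCA (WPCA), in terms of sample eigenvalue gaps. It remains to ask what the best estimator can achieve, especially when the dimension $p$ is comparable to the sample size $n$.

In that regime clean data undergo a phase transition \citep{BBP05,BS06,Paul07}. With unit noise variance, the leading sample eigenvector is correlated with a spike of variance $\lambda$ exactly when $\lambda>1+\sqrt{p/n}$. Existing guarantees for robust PCA do not resolve this transition. \citet{CGR18} obtain the minimax rate $\sqrt{p/n}+\epsilon$ for covariance estimation under Huber contamination. The algorithms of \citet{XCM13}, \citet{JLT20} and \citet{DKPP23} tolerate adversarial outliers, but their guarantees need a strong signal or a large ratio $n/p$. For block models, \citet{DDNS22} and \citet{DDHS23} show that a small constant fraction of corruption is tolerable at every signal strength above the threshold, and \citet{MPW16} show that an adversary can move the threshold. See also \citet{IS24} for dense random matrices. To our knowledge, the rate at which the tolerable fraction vanishes at the BBP threshold has not been determined.

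We determine this rate for an adversary who sees the sample, as in the finite-sample definition of breakdown.

\textbf{A Limit for All Estimators.}
If a spike exceeds the threshold by a small amount $\delta$, deleting a fraction $O(\delta^2/\log(1/\delta))$ of the observations makes every estimate asymptotically orthogonal to it (Theorem~\ref{thm:attack}). This is our main result. Trimming the variance along the spike down to the threshold would take a fraction of order $\delta/\log(1/\delta)$. After our attack that variance is still above the threshold, yet the spike cannot be found.

\textbf{An Optimal Use of Winsorization.}
Winsorizing the scores on a candidate subspace, in place of the observations, attains the same rate in polynomial time (Theorem~\ref{thm:accuracy}).

\textbf{Weak and Strong Breakdown.}
The optimal weak breakdown point is governed by the smallest gap between an outlying sample eigenvalue and the noise spectrum. The optimal strong breakdown point is governed by the \emph{sum} of these gaps (Corollary~\ref{cor:main}). For $d$ equal spikes near the threshold, they differ by a factor of order $d$.

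\citet{CHLLN23} showed that seeing the sample strengthens an adversary in Gaussian mean testing. Our proof uses three established ideas: quiet planting near a spectral edge \citep{BKW20}, the second moment method for spiked models \citep{PWBM18}, and the transfer of exponentially rare events between two models \citep{AC08}. The new ingredient is a second latent representation of the spiked model, whose form is preserved when rows are deleted.

\section{SCORE-WINSORIZED PCA}\label{sec:method}

Let $X=[x_1,\dots,x_n]'\in\Rb^{n\times p}$ have independent $N(0,\Sigma)$ rows, where
\[
\Sigma=I_p+\sum_{j=1}^d(\lambda_j-1)v_jv_j',\qquad \lambda_1\ge\dots\ge\lambda_d>1+\sqrt\gamma .
\]
The matrix $V=[v_1,\dots,v_d]$ has orthonormal columns, and its column space $\Vc_d$ is the target. We let $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$, keeping $d$ and the $\lambda_j$ fixed. A matrix $Z=[z_1,\dots,z_n]'$ is an \emph{$\epsilon$-contamination} of $X$ if it differs from $X$ in at most $\epsilon n$ rows. We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle A,B\rangle=\tr(A'B)$.

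For a radius $r>0$ and a matrix $0\preceq M\preceq I_p$, put
\[
F_r(M;Z)=\frac1n\sum_{i=1}^n\min(z_i'Mz_i,\,r^2).
\]
If $M$ is a projection, this is the total variance of the projected data after winsorization at radius $r$. Maximizing it over projections of rank $d$ is a form of robust projection pursuit \citep{LC85}. We call this the \emph{exact estimator}. Since $F_r$ is concave in $M$, the Fantope relaxation \citep{VCLR13} gives a tractable version $\wh\Vc(Z)$:
\begin{enumerate}
\item Let $\wh M$ maximize $F_r(M;Z)$ subject to $0\preceq M\preceq I_p$ and $\tr M=d$.
\item Let $P$ project onto the eigenvectors of $\wh M$ with eigenvalues above $1/2$. Its rank is less than $2d$.
\item If $P$ has rank at most $d$, return a $d$-dimensional subspace containing its range. Otherwise return the $d$-dimensional subspace of its range that maximizes $F_{\sqrt2 r}(\cdot\,;Z)$.
\end{enumerate}
Step 1 is a semidefinite program. It may be solved to accuracy $1/n$, and Step 3 may be restricted to a grid of mesh $1/n$, so the running time is polynomial for fixed $d$.

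\section{ACCURACY OF SCORE-WINSORIZED PCA}\label{sec:accuracy}

Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $S=X'X/n$, and let $\Pi$ project onto its $d$ leading eigenvectors. Put
\[
b=(1+\sqrt\gamma)^2,\qquad \psi_j=\lambda_j+\frac{\gamma\lambda_j}{\lambda_j-1}.
\]
Then $s_j\to\psi_j$ for $j\le d$, and $s_{d+1}\to b$ \citep{BS06}. The gaps and their partial sums are
\[
g_j=\psi_j-b=\frac{(\lambda_j-1-\sqrt\gamma)^2}{\lambda_j-1},\qquad G_k=\sum_{j=d-k+1}^d g_j .
\]
For $\epsilon\in(0,1/2)$, define $c_\epsilon$ by $\Pr(\chi^2_d>c_\epsilon)=2\epsilon$, and let
\[
\omega(\epsilon)=\psi_1\,\Eb\big[\chi_d^2\,1\{\chi^2_d>c_\epsilon\}\big].
\]
As $\epsilon\to0$, we have $\omega(\epsilon)\sim4\psi_1\epsilon\log(1/\epsilon)$. Principal angles are ordered as $\theta_1\le\dots\le\theta_d$.

\begin{thm}\label{thm:accuracy}
Let $r^2=\psi_1c_\epsilon$. With probability tending to one, uniformly in $V$, every $\epsilon$-contamination $Z$ of $X$ satisfies
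\begin{align}
\sin^2\theta_d\big(\wh\Vc(Z),\operatorname{range}\Pi\big)&\le\frac{4\omega(\epsilon)}{g_d}+o(1),\label{eq:pca}\\
\cos\theta_{d-k+1}\big(\wh\Vc(Z),\Vc_d\big)&\ge\frac{G_k-4\omega(\epsilon)}{2k\psi_1}-o(1),\qquad k=1,\dots,d.\label{eq:truth}
\end{align}
For the exact estimator, $4\omega(\epsilon)$ can be replaced by $\omega(\epsilon)$.
\end{thm}

By \eqref{eq:pca}, under light contamination the estimator nearly reproduces PCA of the clean sample. By \eqref{eq:truth}, fewer than $k$ directions of the target are lost as long as $4\omega(\epsilon)<G_k$.

The theorem extends to elliptical distributions with shape $\Sigma$ and no atom at zero, if each observation is first rescaled to length $\sqrt p$. Indeed, the rescaled clean rows can be represented as Gaussian rows multiplied by factors tending uniformly to one. This changes $F_r$ by $o(1)$, uniformly in $M$.

\section{OPTIMAL BREAKDOWN POINTS}\label{sec:breakdown}

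\subsection{Breakdown of Order $k$}

\citet{HKJ25} compare an estimate with its own value on the clean sample. To optimize over all estimators we compare it with $\Vc_d$, since otherwise a constant estimator would never break down.

\begin{defn}
A sequence of $d$-dimensional subspace estimators $\Vc$ \emph{resists $\epsilon$ at order $k$} if, for some $c>0$,
\[
\inf_V\Pr\Big(\inf_Z\cos\theta_{d-k+1}(\Vc(Z),\Vc_d)\ge c\Big)\to1,
\]
where $Z$ ranges over the $\epsilon$-contaminations of $X$. The \emph{optimal breakdown point} $\epsilon_k^*$ is the supremum of the $\epsilon$ that some estimator resists at order $k$.
\end{defn}

The orders $k=1$ and $k=d$ correspond to weak and strong breakdown. Estimators may depend on $\epsilon$ and on the $\lambda_j$.

WPCA resists no $\epsilon>0$ in this regime, whatever its radius $r$. To see this, divide the replaced rows equally among $d$ orthogonal vectors of length $\sqrt p$ in $\Vc_d^\perp$. After winsorization, each of these directions receives variance of order $r^2\wedge p$, while the clean rows contribute a matrix of norm $O((r^2\wedge p)/p)$.

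\subsection{An Upper Bound for All Estimators}

\begin{thm}\label{thm:attack}
Given $\gamma$, $k$ and $\eta_0>0$, there is $G_0>0$ with the following property. Suppose that $G_k<G_0$ and
\[
\epsilon\ge\frac{1+\eta_0}{1+\sqrt\gamma}\cdot\frac{G_k}{\log(1/G_k)} .
\]
Let $V$ be uniformly distributed. There is a randomized rule which sets at most $\epsilon n$ rows of $X$ to zero, such that the resulting matrix $Z$ satisfies
\[
\max_{j>d-k}|\wh v(Z)'v_j|\to0\quad\text{in probability}
\]
for every sequence of possibly randomized estimators $\wh v$ with $\|\wh v\|\le1$. Consequently, $\theta_{d-k+1}(\Vc(Z),\Vc_d)\to\pi/2$ in probability for every subspace estimator $\Vc$.
\end{thm}

The rule does not depend on the estimator. For $k=d$ it does not use $V$ either, and it also makes every estimate asymptotically orthogonal to the PC subspace of the clean sample.

The rate has an informal explanation when $d=1$. Deleting a row whose standardized leading score is $t$ lowers $s_1$ by about $(1+\sqrt\gamma)t^2/n$. A fraction $g_1/((1+\sqrt\gamma)t^2)$ of such deletions therefore removes the outlying eigenvalue. This alone does not prove impossibility, because the deletions leave a direction with a depleted tail, which an estimator can search for. We therefore delete according to a randomly perturbed leading eigenvector, and we thin its tail only slightly. After deletion, this direction is spread over roughly $g_1^{3/2}n$ eigenvectors. The thinning has chi-square divergence roughly $g_1^2e^{t^2/2}$ per row. It gives too little information to locate the direction until $t^2$ reaches $\log(1/g_1)$.

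\subsection{Weak and Strong Breakdown Points}

Combining the two theorems with the asymptotics of $\omega$ gives the following.

\begin{cor}\label{cor:main}
Fix $\gamma$, $d$ and $k$. As $G_k\to0$ with $\lambda_1$ bounded,
\[
\frac{1-o(1)}{4\psi_1}\cdot\frac{G_k}{\log(1/G_k)}\ \le\ \epsilon_k^*\ \le\ \frac{1+o(1)}{1+\sqrt\gamma}\cdot\frac{G_k}{\log(1/G_k)} .
\]
A polynomial-time estimator attains the lower bound with $16$ in place of $4$.
\end{cor}

If all spikes equal $1+\sqrt\gamma+\delta$, then as $\delta\to0$,
\[
\epsilon_1^*\asymp\frac{\delta^2}{\log(1/\delta)},\qquad \epsilon_d^*\asymp\frac{d\,\delta^2}{\log(1/\delta)},
\]
with constants depending only on $\gamma$. For $d=1$, we can instead fix a small $\epsilon$ and ask which spikes survive. Recovery is impossible if
\[
\delta^2\le(1-o(1))\sqrt\gamma(1+\sqrt\gamma)\,\epsilon\log(1/\epsilon),
\]
and it is possible if
\[
\delta^2\ge(4+o(1))\sqrt\gamma(1+\sqrt\gamma)^2\,\epsilon\log(1/\epsilon).
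\]

\section{CONCLUSION}

We have determined the order of the optimal weak and strong breakdown points near the BBP transition, including the logarithmic factor. Sample eigenvalue gaps, which enter the analysis of WPCA through perturbation bounds, turn out to limit every estimator. Winsorization reaches this limit up to a constant when it is applied to the scores.

The leading constant remains open. When all spikes approach the threshold, our bounds differ by the factor $4(1+\sqrt\gamma)$. We also do not know whether polynomial-time estimators attain the optimal constant. Future work could examine a growing number of spikes, and node corruptions in block models.

\appendix
\section{SUPPLEMENTARY MATERIAL}

\subsection{Technical details in Section~\ref{sec:accuracy}}

\subsubsection{Proof of Theorem~\ref{thm:accuracy}}
\begin{proof}
Write $\omega=\omega(\epsilon)$ and $B=S-s_{d+1}I_p$, with positive and negative parts $B_+$ and $B_-$. For $0\preceq M\preceq I_p$, define
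\begin{align*}
\Delta(M)&=\tr B_+-\langle M,B\rangle=\langle I-M,B_+\rangle+\langle M,B_-\rangle,\\
R_r(M)&=\frac1n\sum_i(x_i'Mx_i-r^2)_+ .
\end{align*}
If $\tr M=d$, then $F_r(M;X)=\langle\Pi,S\rangle-\Delta(M)-R_r(M)$. Moreover, $|F_r(M;Z)-F_r(M;X)|\le\epsilon r^2$ for all $M$ and $Z$. All $o(1)$ terms below depend only on the clean sample.

The $d$ leading left singular vectors of $X$ form a uniformly distributed frame in $\Rb^n$. Representing this frame as an orthonormalized Gaussian matrix, the law of large numbers gives $R_r(\Pi)\le\psi_1\Eb(\chi_d^2-c_\epsilon)_++o(1)$. Comparing $\wh M$ with $\Pi$, we obtain
\begin{equation}\label{eq:deficit}
\Delta(\wh M)+R_r(\wh M)\le R_r(\Pi)+2\epsilon r^2\le\omega+o(1).
\end{equation}
The same bound holds for the projection chosen by the exact estimator.

We claim that $\wh\Vc(Z)$ contains the range of a projection $P_*$ with $\Delta(P_*)\le4\omega+o(1)$. Since $P\preceq2\wh M$ and $I-P\preceq2(I-\wh M)$, we have $\Delta(P)\le2\Delta(\wh M)$. If $P$ has rank at most $d$, take $P_*=P$. Otherwise let $P_1$ project onto the $d$ leading eigenvectors of the compression of $S$ to the range of $P$. The other eigenvalues of this compression are at most $s_{d+1}$, so $\Delta(P_1)\le\Delta(P)$. Also $P_1\preceq2\wh M$ gives $R_{\sqrt2r}(P_1)\le2R_r(\wh M)$. The projection $P_*$ chosen in Step 3 therefore satisfies
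\[
\Delta(P_*)\le\Delta(P_1)+R_{\sqrt2r}(P_1)+4\epsilon r^2\le4\omega+o(1),
\]
by \eqref{eq:deficit} and $2\epsilon r^2\le\omega$. Using a grid costs a further $o(1)$, because $\Delta$ and $R_{\sqrt2r}$ are $\|S\|$-Lipschitz in nuclear norm. This proves the claim. Since $B_+\succeq(g_d-o(1))\Pi$, it implies \eqref{eq:pca}.

Let $c$ be the cosine in \eqref{eq:truth}. There is a $k$-dimensional subspace of $\Vc_d$ whose projection $\Pi_0$ satisfies $\|P_*\Pi_0\|\le c$. The matrix $M=(I-\Pi_0)P_*(I-\Pi_0)$ has rank at most $d$, and it differs from $P_*$ by at most $2kc$ in nuclear norm.

For fixed $\Pi_0$, the compression of $S$ to $\ker\Pi_0$ is a spiked sample covariance matrix with $d-k$ spikes. By interlacing, its $j$th spike lies in $[\lambda_d,\lambda_j]$. Hence the positive parts of the $d$ largest eigenvalues of $(I-\Pi_0)B(I-\Pi_0)$ sum to at most $g_1+\dots+g_{d-k}+o(1)$. This holds uniformly in $\Pi_0$, since the sum is Lipschitz in $\Pi_0$, which ranges over a Grassmannian of fixed dimension. As $\|B\|\le\psi_1+o(1)$, we conclude that
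\[
\Delta(P_*)\ge\Delta(M)-2kc\|B\|\ge G_k-2k\psi_1c-o(1).
\]
This proves \eqref{eq:truth}. The probabilities of the events used do not depend on $V$.
\end{proof}

\subsection{Technical details in Section~\ref{sec:breakdown}}

We assume $k=d$ until the last paragraph, and write $G=G_d$. An event is \emph{exponentially likely} if its complement has probability at most $e^{-cn}$ for some $c>0$ and all large $n$. We write $\xi_n\Rightarrow\xi$ if $\|\xi_n-\xi\|\le\tau$ is exponentially likely for every $\tau>0$.

We use the following observation twice. Let $\mu$ and $\nu$ be probability measures whose log densities, relative to a common measure, each oscillate by at most $x$ on a set $B$. If $\nu(B)\ge1/2$, then
\begin{equation}\label{eq:compare}
d\mu/d\nu\le2e^{2x}\quad\text{on }B,
\end{equation}
because the infimum of this ratio over $B$ is at most $\mu(B)/\nu(B)\le2$.

\subsubsection{An auxiliary model and its spectrum}

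Let $W\in\Rb^{p\times d}$ be a uniformly distributed orthonormal frame. Let $Y\in\Rb^{N\times d}$ and a $d\times d$ matrix $K\succeq0$ be independent of $W$. With an independent standard Gaussian $N\times p$ matrix $\Gamma$, put
\begin{equation}\label{eq:model}
X=YW'+(I_N+YKY'/n)^{-1/2}\,\Gamma(I_p-WW'),\qquad S=X'X/n .
\end{equation}
If $K$ is fixed and $Y$ has independent $N(0,\alpha)$ rows, with $\alpha=\diag(\alpha_j)$, we denote the law of $(X,W)$ by $\Ab_N(\alpha,K)$. The spiked model with uniform $V$ is $\Ab_n(\diag(\lambda_j),0)$.

Let $M_i=W'S^iW$. Relative to a standard Gaussian $X$ and an independent uniform $W$, the log density of $\Ab_N(\alpha,K)$ is
\begin{equation}\label{eq:density}
\begin{split}
&-\tfrac N2\log\det\alpha+\tfrac n2\tr\big((I-\alpha^{-1})M_1\big)\\
&\qquad+\tfrac{p-d}2\log\det(I+KM_1)-\tfrac n2\tr\big(K(M_2-M_1^2)\big).
\end{split}
\end{equation}
This follows from $Y=XW$, $Y'Y=nM_1$ and $Y'X(I-WW')X'Y=n^2(M_2-M_1^2)$.

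We recall the Marchenko--Pastur law in a convenient form. If $N/n\to\beta\in(0,1]$, the eigenvalue counting measure of $\Gamma'\Gamma/n$, divided by $n$, converges to a measure $\sigma$ of mass $\gamma$. It has an atom $(\gamma-\beta)_+$ at zero and a density supported on $[b_-,b_+]$, where $b_\pm=(\sqrt\beta\pm\sqrt\gamma)^2$. The function
\[
a(\zeta)=\zeta\Big(1-\int\frac{d\sigma(s)}{\zeta-s}\Big)
\]
is analytic off $[b_-,b_+]$. It is the root of $a^2-(\zeta+\beta-\gamma)a+\beta\zeta=0$ with $|a-\beta|>\sqrt{\beta\gamma}$. It increases on $[b_+,\infty)$ from $a(b_+)=\beta+\sqrt{\beta\gamma}$, is less than one on $(-\infty,b_-]$, and satisfies $a(0)=-(\gamma-\beta)_+$. Its imaginary part has the sign of $\operatorname{Im}\zeta$. Its boundary values on $[b_-,b_+]$ satisfy
\begin{equation}\label{eq:boundary}
\operatorname{Re}a=\frac{s+\beta-\gamma}2,\qquad(\operatorname{Im}a)^2=\frac{(b_+-s)(s-b_-)}4,\qquad|a|^2=\beta s,
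\end{equation}
and the density of $\sigma$ is $|\operatorname{Im}a(s)|/(\pi s)$.

The next lemma is a finite-rank perturbation calculation, as in \citet{BN11}.

\begin{lem}\label{lem:spectrum}
In \eqref{eq:model}, suppose that $N/n\Rightarrow\beta$, $Y'Y/n\Rightarrow\diag(A_j)\succ0$ and $K\Rightarrow\diag(K_j)$. Put
\[
h_j=(1+K_jA_j)^{-1},\qquad D_j(\zeta)=(1-h_j)\zeta+h_ja(\zeta)-A_j,
\]
and suppose that each $D_j$ is negative on $(-\infty,b_-]$. Then:
\begin{enumerate}
\item[(i)] $n^{-1}\tr f(S)\Rightarrow\int f\,d\sigma$ for every continuous $f$.
\item[(ii)] For small $\tau>0$, it is exponentially likely that the nonzero eigenvalues of $S$ outside $[b_--\tau,b_++\tau]$ match, within $\tau$ and with multiplicity, the zeros of $\prod_jD_j$ in $(b_+,\infty)$.
\item[(iii)] $W'f(S)W\Rightarrow\diag(\int f\,d\mu_j)$ for every continuous $f$, where
\[
\int\frac{d\mu_j(s)}{\zeta-s}=\frac1\zeta+\frac{A_j}{\zeta D_j(\zeta)} .
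\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $H=(Y'Y/n)^{1/2}$ and $O=Y(Y'Y)^{-1/2}$. Then $S=S_0+FF'$, where
\begin{align*}
S_0&=(I-WW')\Gamma'(I-OO')\Gamma(I-WW')/n,\\
F&=WH+n^{-1/2}(I-WW')\Gamma'O\,(I+HKH)^{-1/2}.
\end{align*}
Given $(W,Y,K)$, the matrix $S_0$ is a white Wishart matrix on the orthogonal complement of $W$. It is independent of the standard Gaussian matrix $\Gamma'O$. By Gaussian concentration, (i) holds for $S_0$, and it is exponentially likely that its nonzero eigenvalues lie in $[b_--\tau,b_++\tau]$ and that $\|F\|$ is bounded. Interlacing gives (i) for $S$.

Since $S_0W=0$, concentration of Gaussian quadratic forms gives
\[
\zeta\big(I-F'(\zeta-S_0)^{-1}F\big)\Rightarrow\diag\big(\zeta-A_j-h_j(\zeta-a(\zeta))\big)=\diag(D_j(\zeta)).
\]
The left side has a removable singularity at zero and is locally bounded off $[b_-,b_+]$, so the convergence is locally uniform there. The $D_j$ have no nonreal zeros. The identity $\det(\zeta-S)=\det(\zeta-S_0)\det(I-F'(\zeta-S_0)^{-1}F)$ and Rouch\'e's theorem now give (ii). Finally, (iii) follows from Woodbury's identity,
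\[
W'(\zeta-S)^{-1}W=\zeta^{-1}I+\zeta^{-2}H\big(I-F'(\zeta-S_0)^{-1}F\big)^{-1}H.\qedhere
\]
\end{proof}

\subsubsection{Construction of the attack}

Fix $\eta\in(0,1/10)$ with $(1+\eta)/(1-6\eta)<1+\eta_0$. Asymptotic notation for the parameters below refers to $G\to0$, with $\gamma,d,\eta$ fixed. We choose $G$ small and then let $n\to\infty$. Set
\begin{gather*}
\kappa=G^{1/2+\eta},\qquad t^2=(1-6\eta)\log(1/G),\\
T_j=\psi_j+\kappa\lambda_j,\qquad\alpha_j=\frac{T_j}{1+\kappa},\qquad K=\diag\Big(\frac1{\kappa\alpha_j}\Big),
\end{gather*}
and write $\Ab=\Ab_n(\alpha,K)$. For $\Ab$, Lemma~\ref{lem:spectrum} applies with $\beta=1$ and
\[
(1+\kappa)D_j(\zeta)=\zeta+\kappa a(\zeta)-T_j .
\]
For the spiked model it applies with $D_j=a-\lambda_j$. Since $a(\psi_j)=\lambda_j$, in both cases $D_j$ has exactly one zero above $b$, namely a simple zero at $\psi_j$.

Let $\phi(x)=\min\{1,(|x|-t)_+\}$, and let $\phi_i$ be the standard normal expectation of $x^i\phi(x)$. Then $\phi_0=e^{-t^2/2+O(t)}$ and $\phi_2\sim t^2\phi_0$. Define
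\[
q(y)=\sum_{j=1}^dq_j\,\phi(y_j/\sqrt{\alpha_j}),\qquad q_j=\frac{g_j+\eta G/d}{(1+\sqrt\gamma)\phi_2}=G^{1/2+3\eta+o(1)} .
\]
In particular, $0\le q\le1/2$.

\textbf{The attack.} Given $X$, draw $W$ from the conditional law $\Ab(\,\cdot\mid X)$. Put each index $i$ into a set $J$ independently with probability $q(W'x_i)$. Set the rows in $J$ to zero, unless $|J|>\epsilon n$, in which case do nothing.

Let $\Pb$ be the law of this experiment when $X$ follows the spiked model with uniform $V$. We also write $\Ab$ for its law when $(X,W)\sim\Ab$.

\begin{lem}\label{lem:transfer}
Consider an event determined by $(X,W,J)$ and independent randomness. If it is exponentially likely under $\Ab$, its probability under $\Pb$ tends to one.
\end{lem}

\begin{proof}
Under both laws, the $d$ largest eigenvalues of $S$ converge to the $\psi_j$, and exactly $(p-n)_+$ eigenvalues vanish. By Lemma~\ref{lem:spectrum}, the others lie within $o(1)$ of $[b_-,b_+]$ and have the same limiting distribution, whose support is this whole interval. Thus there are $\tau_n\to0$ and deterministic vectors $s^{(n)}$ such that
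\[
B_n=\{\max_i|s_i-s_i^{(n)}|\le\tau_n\}
\]
has probability tending to one under both laws.

Relative to a standard Gaussian matrix, each marginal density of $X$ is an average over $W$ of the exponential of \eqref{eq:density}. It depends only on the eigenvalues of $S$, so we may evaluate it at diagonal $S$ with ordered entries. For every $W$, the expression \eqref{eq:density} then oscillates by $O(n\tau_n)$ on $B_n$. By \eqref{eq:compare}, the ratio of the two marginal densities is at most $e^{o(n)}$ on $B_n$. The conditional law of $(W,J)$ given $X$ is the same in both experiments, and the lemma follows.
\end{proof}

\subsubsection{The law of the remaining rows}

We now work under $\Ab$. The rows of $Y=XW$ are independent, and $J$ depends only on $Y$ and independent coins. Hence $|J|/n\Rightarrow\epsilon_0$, where
\begin{equation}\label{eq:budget}
\epsilon_0=\phi_0\sum_jq_j\sim\frac{(1+\eta)G}{(1+\sqrt\gamma)t^2} .
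\end{equation}
So $\epsilon_0<\epsilon$ for small $G$, and $\epsilon_0=o(G)$. In this subsection and the next, $\sigma$, $a$ and $b_\pm$ refer to $\beta=1-\epsilon_0$.

Let $\wt X$ and $\wt Y$ consist of the $N=n-|J|$ remaining rows, and put $\wt S=\wt X'\wt X/n$. Restricting the identity
\[
(I+YKY'/n)^{-1}=I-Y(K^{-1}+Y'Y/n)^{-1}Y'/n
\]
to these rows shows that $\wt X$ again has the form \eqref{eq:model}, with $\wt Y$ in place of $Y$ and
\[
\wt K=(K^{-1}+Y_J'Y_J/n)^{-1}\preceq K
\]
in place of $K$. Given $(J,Y_J)$, the rows of $\wt Y$ are independent with density $(1-q)f_\alpha/\beta$, where $f_\alpha$ is the $N(0,\alpha)$ density. This density is even in each coordinate, so
\[
\wt Y'\wt Y/n\Rightarrow\diag(A_j),\qquad A_j=\alpha_j\big(1-q_j\phi_2+O(\epsilon_0)\big).
\]
Also $\wt K^{-1}\Rightarrow\diag(T_j-A_j)$. Therefore Lemma~\ref{lem:spectrum} applies to $\wt X$, with
\[
(1+\kappa_j)D_j(\zeta)=\zeta+\kappa_ja(\zeta)-T_j,\qquad\kappa_j=\frac{T_j}{A_j}-1=\kappa+q_j\phi_2+o(G).
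\]
Let $m_j$ be the value of this function at $b_+$. Since $\lambda_j-1-\sqrt\gamma=O(\sqrt G)$,
\[
m_j=(\kappa_j-\kappa)(1+\sqrt\gamma)-g_j-\kappa(\lambda_j-1-\sqrt\gamma)+o(G)=\frac{\eta G}d+o(G)>0 .
\]
Thus $D_j$ has no zeros off $[b_-,b_+]$, and $\|\wt S\|\Rightarrow b_+$.

We need two estimates. The first describes the limiting spectral measures $\mu_j$ of the columns of $W$ with respect to $\wt S$. Define
\[
Q_j(s)=(s-T_j)^2+\kappa_j(s-T_j)(s+\beta-\gamma)+\kappa_j^2\beta s .
\]

\begin{lem}\label{lem:spread}
We have $d\mu_j=(T_j\kappa_j/Q_j)\,d\sigma$. There are $\tau_0>0$ and $L=O(G^{-3/2-\eta})$ such that $0<T_j\kappa_j/Q_j\le L$ on $[0,b_++\tau_0]$.
\end{lem}

\begin{proof}
For $s\in[b_-,b_+]$ and $x=b_+-s$, equation \eqref{eq:boundary} gives
\[
Q_j(s)=|s+\kappa_ja(s)-T_j|^2=\big(m_j-(1+\kappa_j/2)x\big)^2+\kappa_j^2x(s-b_-)/4 .
\]
This is at least $m_j^2/4$ if $x\le m_j/4$. It is at least $c\kappa_j^2m_j$ if $m_j/4\le x\le(b_+-b_-)/2$. For $0\le s\le(b_++b_-)/2$, the definition of $Q_j$ gives $Q_j(s)\ge c$. Here $c>0$ depends only on $\gamma$. Since $\kappa_j\sim G^{1/2+\eta}$ and $m_j\asymp G$, the stated bound holds on $[0,b_+]$, and by continuity slightly beyond.

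The Stieltjes transform of $\mu_j$ is
\[
\frac1\zeta+\frac{T_j}{\zeta(\zeta+\kappa_ja(\zeta)-T_j)} .
\]
Away from zero it has continuous boundary values. Inversion gives the density $T_j\kappa_j|\operatorname{Im}a(s)|/(\pi sQ_j(s))$ on $[b_-,b_+]$. Writing $\sigma_0=(\gamma-\beta)_+$, the atom at zero is $\kappa_j\sigma_0/(T_j+\kappa_j\sigma_0)$, which equals $T_j\kappa_j\sigma_0/Q_j(0)$.
\end{proof}

The second estimate measures how far the remaining scores are from Gaussian. Their covariance is $\wt\alpha=\diag(A_j/\beta)$. Put
\[
\ell=\frac{(1-q)f_\alpha}{\beta f_{\wt\alpha}},\qquad\chi=\int(\ell-1)^2f_{\wt\alpha} .
\]
The function $\ell$ is even and locally Lipschitz, with $\|\nabla\log\ell(y)\|\le C(1+\|y\|)$ almost everywhere. We have
\[
(\ell-1)f_{\wt\alpha}=(f_\alpha-f_{\wt\alpha})+(\epsilon_0-q)f_\alpha/\beta .
\]
Since $\wt\alpha_j=\alpha_j(1+O(G))$, we have $\int(f_\alpha-f_{\wt\alpha})^2/f_{\wt\alpha}=O(G^2)$. Moreover, $f_\alpha^2/f_{\wt\alpha}$ is a bounded multiple of a Gaussian density with variances $\alpha_j(1+O(G))$. Consequently,
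\begin{equation}\label{eq:chi}
\chi=O\Big(G^2+e^{-t^2/2}\sum_jq_j^2\Big)\le G^{3/2+3\eta+o(1)},\qquad\text{so that }\chi L\to0\text{ as }G\to0 .
\end{equation}

\subsubsection{The auxiliary frame cannot be estimated}

\begin{lem}\label{lem:hidden}
Let $G$ be small enough. Under $\Ab$, let $\wh v$ be a function of $(J,Y_J,\wt X)$ and independent randomness, with $\|\wh v\|\le1$. Then $W'\wh v\Rightarrow0$.
\end{lem}

\begin{proof}
Multiply $W$ on the right by an independent positive definite matrix so that the product $U=[u_1,\dots,u_d]$ has independent $N(0,1/p)$ entries. Then $W=U(U'U)^{-1/2}$ and $U-W\Rightarrow0$. Fix $j$ and $x\in(0,1)$. It suffices to show that $|\wh v'u_j|\le x$ is exponentially likely.

For small $\tau\in(0,\tau_0)$, let $B$ be the event that $\|\wt S\|\le b_++\tau$ and
\begin{align*}
\Big\|U'\wt S^iU-\diag\Big(\int s^id\mu_l\Big)\Big\|&\le\tau\qquad(i=0,1,2),\\
\Big|\frac1n\log\det Q_l(\wt S)-\int\log Q_l\,d\sigma\Big|&\le\tau\qquad(l=1,\dots,d).
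\end{align*}
It depends only on $(\wt S,U)$, and it is exponentially likely by Lemma~\ref{lem:spectrum}. Because $\int s\,d\mu_l=A_l$ is close to $b>1$, on $B$ we have $\|U\|^2\le2$, $U'\wt SU\succeq I$ and $\|\wt S\|\le b+1$.

We condition on the independent randomness and on $(J,Y_J)$. We may assume that $|N/n-\beta|\le\tau_1$, for a constant $\tau_1\in(0,\tau)$ as small as we wish. Below, $C$ may depend on $G$, but not on $\tau$, $n$ or the conditioning.

\emph{Step 1: comparison with pure noise.} Define a law $\nu$ as follows. The matrix $\wt X$ is standard Gaussian. Given $\wt X$, the columns of $U$ are independent, with
\[
u_l\sim N\big(0,\,T_l\kappa_lQ_l(\wt S)^{-1}/n\big)
\]
if $\|\wt S\|\le b_++\tau_0$, and standard Gaussian otherwise. By Lemma~\ref{lem:spread} and concentration of Gaussian quadratic forms, $\nu(B)\ge1/2$ when $\tau_1$ is small and $n$ is large.

The actual conditional law of $(\wt X,U)$ has density
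\[
\Lambda(\wt X,U)=\prod_{i\notin J}\ell(W'x_i)
\]
relative to $\Ab_N(\wt\alpha,\wt K)$, extended to $U$ as above. Take as base measure the standard Gaussian law of $\wt X$ times Lebesgue measure for $U$. By \eqref{eq:density}, the log density of $\Ab_N(\wt\alpha,\wt K)$ on $B$ is a $Cn$-Lipschitz function of the three matrices $U'\wt S^iU$. The same holds for $\nu$, apart from the term $\frac12\sum_l\log\det Q_l(\wt S)$, because each $Q_l$ is quadratic. Both log densities therefore oscillate by at most $C\tau n$ on $B$.

Define the finite measure $\mathfrak m(dU)=1_B\,\Lambda(\wt X,U)\,\nu(dU\mid\wt X)$, and let $E=\{|\wh v'u_j|>x\}$. By \eqref{eq:compare},
\begin{equation}\label{eq:first}
\Ab(E\cap B\mid J,Y_J)\le2e^{C\tau n}\,\Eb_\nu\,\mathfrak m(E).
\end{equation}

\emph{Step 2: removing the estimator.} Write $U_*$ for a second copy of $U$, with columns $u_{*l}$, and let $E_2=\{|u_j'u_{*j}|>x^2/2\}$. For fixed $\wt X$,
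\[
x^4\mathfrak m(E)^2\le\Big\|\int_Eu_ju_j'\,d\mathfrak m\Big\|_F^2=\iint_{E\times E}(u_j'u_{*j})^2\,d\mathfrak m^{\otimes2}\le\frac{x^4}4\mathfrak m(E)^2+4\,\mathfrak m^{\otimes2}(E_2).
\]
Hence
\begin{equation}\label{eq:second}
\mathfrak m(E)^2\le8x^{-4}\,\mathfrak m^{\otimes2}(E_2).
\end{equation}

\emph{Step 3: averaging over row rotations.} Fix $(\wt S,U,U_*)$ with both copies in $B$. Under $\nu$, the conditional law of $\wt X$ is invariant under left multiplication by orthogonal matrices. Let $W_*$ be the frame obtained from $U_*$, and put
\[
\rho=(W'\wt SW)^{-1/2}\,W'\wt SW_*\,(W_*'\wt SW_*)^{-1/2}.
\]
Its singular values are canonical correlations, and they are unchanged when $W,W_*$ are replaced by $U,U_*$. Thus $\|\rho\|\le\min(1,\|U'\wt SU_*\|_F)$.

The matrices $\wt XW$ and $\wt XW_*$ have Gram matrices $N(\wt\alpha+O(\tau))$. Multiplying each on the right by a matrix $I+O(\tau)$, we can write the pair as $\sqrt N\,O\,\Sigma_\rho^{1/2}$. Here $O$ is a uniform $N\times2d$ frame, and
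\[
\Sigma_\rho=\begin{pmatrix}\wt\alpha&\wt\alpha^{1/2}\rho\,\wt\alpha^{1/2}\\\wt\alpha^{1/2}\rho'\wt\alpha^{1/2}&\wt\alpha\end{pmatrix}.
\]
By the gradient bound on $\log\ell$, this adjustment changes each $\log\Lambda$ by at most $C\tau n$.

Write $O=\Gamma(\Gamma'\Gamma)^{-1/2}$ with a standard Gaussian $N\times2d$ matrix $\Gamma$. The event $\|\Gamma'\Gamma/N-I\|\le\tau$ is independent of $O$ and has probability at least $1/2$. On this event, replacing $\sqrt N\,O$ by $\Gamma$ again changes each $\log\Lambda$ by at most $C\tau n$. The rows of $\Gamma\Sigma_\rho^{1/2}$ are independent copies of a pair $(y,y_*)\sim N(0,\Sigma_\rho)$.

The function $\ell-1$ is even and has mean zero, so its Hermite expansion starts in degree two. The component of degree $i$ contributes at most $\|\rho\|^i$ times its squared norm to $\Eb\,\ell(y)\ell(y_*)$. Therefore $\Eb\,\ell(y)\ell(y_*)\le1+\chi\|\rho\|^2$, and
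\begin{equation}\label{eq:third}
\Eb_\nu\big[\Lambda(\wt X,U)\Lambda(\wt X,U_*)\mid\wt S,U,U_*\big]\le2\exp\big(C\tau n+n\chi\|U'\wt SU_*\|_F^2\big).
\end{equation}

\emph{Step 4: averaging over the second copy.} Fix $(\wt S,U)$ in $B$. The columns of $U_*$ are independent and Gaussian, with covariance at most $(L/n)I$. The $d^2$ entries of $U'\wt SU_*$ thus have covariance matrix of norm at most $2(b+1)^2L/n$. By \eqref{eq:chi}, for small $G$,
\[
\Eb\exp\big(2n\chi\|U'\wt SU_*\|_F^2\big)\le\big(1-8(b+1)^2\chi L\big)^{-d^2/2}\le2 .
\]
Similarly, $u_j'u_{*j}$ has variance at most $2L/n$, so $E_2$ has conditional probability at most $2\exp(-nx^4/(16L))$. The Cauchy--Schwarz inequality and \eqref{eq:third} give
\[
\Eb_\nu\,\mathfrak m^{\otimes2}(E_2)\le4\exp\big(C\tau n-nx^4/(32L)\big).
\]
By \eqref{eq:first} and \eqref{eq:second}, the conditional probability of $E\cap B$ is at most
\[
12x^{-2}\exp\big(C\tau n-nx^4/(64L)\big).
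\]
Choosing $\tau$ small completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:attack}}
\begin{proof}
We pass from $W$ to the sample eigenvectors, and then to the spikes.

\emph{From $W$ to $\Pi$.} We continue under $\Ab$. Put $H_J=I+Y_JKY_J'/n$. Gaussian conditioning in \eqref{eq:model} gives
\begin{equation}\label{eq:deleted}
X_J=Y_JW'-H_J^{-1}Y_JKW'\wt S(I-WW')+H_J^{-1/2}\Gamma_J(I-WW'),
\end{equation}
where $\Gamma_J$ is standard Gaussian conditionally on $(J,Y_J,\wt X,W)$. Let $O_J=Y_J(Y_J'Y_J)^{-1/2}$, and define
\[
\Xi=\Gamma_J'O_J/\sqrt n,\qquad S_J=\Gamma_J'(I-O_JO_J')\Gamma_J/n,\qquad F_J=X_J'O_J/\sqrt n .
\]
The matrix $H_J$ preserves the column space of $Y_J$ and is the identity on its complement. Hence
\begin{equation}\label{eq:split}
S=\wt S+(I-WW')S_J(I-WW')+F_JF_J' .
\end{equation}
Let $\Fc$ be generated by $J$, $Y_J$, $\wt X$, $S_J$ and the randomness of the estimator. Given $(J,Y_J)$, the matrix $S_J$ is independent of $(\wt X,W)$. So Lemma~\ref{lem:hidden} applies to all $\Fc$-measurable vectors of norm at most one. The matrix $\Xi$ is independent of $\Fc$, with independent $N(0,1/n)$ entries.

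Call a random quantity \emph{bounded} if some constant bound on its norm is exponentially likely. Call a bounded random vector $\xi$ \emph{hidden} if $f'\xi\Rightarrow0$ for every $\Fc$-measurable $f$ with $\|f\|\le1$. Hidden vectors are preserved by bounded $\Fc$-measurable matrices, such as $\wt S$ and $S_J$. They are also preserved by finite linear combinations with arbitrary bounded random coefficients.

The columns of $W$ and $\Xi$ are hidden. By \eqref{eq:deleted}, the columns of $F_J$ are bounded linear combinations of those of $W$, $\wt SW$ and $\Xi$, so they are hidden too. By \eqref{eq:split}, multiplication by $S$ preserves hidden vectors. Thus the columns of $f(S)W$ are hidden for every polynomial $f$.

By Lemma~\ref{lem:spectrum}(ii), the $d$ leading eigenvalues of $S$ are separated from the others. So $\Pi$ can be approximated in operator norm, to any fixed accuracy, by a fixed polynomial in $S$ on an exponentially likely event. The columns of $\Pi W$ are therefore hidden. By Lemma~\ref{lem:spectrum}(iii), $W'\Pi W$ converges, in the sense of $\Rightarrow$, to a diagonal matrix. Its entries are the residues at the simple zeros $\psi_j$, which are positive. Since $\Pi=\Pi W(W'\Pi W)^{-1}W'\Pi$, we conclude that
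\[
\Pi\,\wh v(Z)\Rightarrow0\quad\text{under }\Ab .
\]
Here we used \eqref{eq:budget}: it is exponentially likely that $|J|\le\epsilon n$, in which case $Z$ is determined by $(J,\wt X)$. By Lemma~\ref{lem:transfer}, $\Pi\,\wh v(Z)\to0$ in probability under $\Pb$.

\emph{From $\Pi$ to $V$.} Under $\Pb$, the vector $\wh v=\wh v(Z)$ is independent of $V$ given $X$. By \eqref{eq:density}, the conditional law of $V$ given $X$ is invariant under every orthogonal matrix that commutes with $S$. Writing $\Pi_s$ for the eigenprojections of $S$, we obtain
\[
\Eb\big[(\wh v'v_j)^2\mid X,\wh v\big]=\sum_s\|\Pi_s\wh v\|^2\,\frac{\Eb[\|\Pi_sv_j\|^2\mid X]}{\tr\Pi_s}.
\]
Consequently,
\begin{equation}\label{eq:last}
\Eb(\wh v'v_j)^2\le\Eb\|\Pi\wh v\|^2+\Eb\max_{s\le s_{d+1}}\frac{\|\Pi_sv_j\|^2}{\tr\Pi_s}.
\end{equation}
Apply Lemma~\ref{lem:spectrum}(iii) to the spiked model, where $\beta=1$ and $D_j=a-\lambda_j$. On $[b_-,b]$ we have $|a-1|=\sqrt\gamma<\lambda_j-1$. Thus the limiting spectral measure of $v_j$ has no atom in $(0,b]$, and it has an atom at zero only if $\gamma>1$. In that case the nonzero eigenvalues stay away from zero, and the kernel of $S$ has dimension $p-n\to\infty$. The maximum in \eqref{eq:last} therefore tends to zero in probability. By bounded convergence, $\Eb(\wh v'v_j)^2\to0$. This proves the first assertion when $k=d$.

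\emph{General $k$.} Condition on $v_1,\dots,v_{d-k}$, and reveal them to both the adversary and the estimator. The projection of $X$ onto their orthogonal complement follows the spiked model in dimension $p-d+k$, with $k$ uniformly oriented spikes and total gap $G_k$. It is independent of the other coordinates of $X$. Choose $J$ by applying the attack to this projection. The other coordinates then serve only as independent randomness for the estimator, so the case already proved gives $\wh v'v_j\to0$ for all $j>d-k$. Applying this to each vector in an orthonormal basis of $\Vc(Z)$ shows that $\Vc(Z)$ is asymptotically orthogonal to a $k$-dimensional subspace of $\Vc_d$. Hence $\theta_{d-k+1}(\Vc(Z),\Vc_d)\to\pi/2$ in probability.
\end{proof}

\end{document}
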